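\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Weighted pivots for means of short and long memory linear processes:
a threshold at one sixth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask whether one choice of weights can make the weighted pivot
for the mean of a skewed linear process normal to within $o(n^{-1/2})$ for all
memory parameters in $[d_1,d_2]\subset[0,1/2)$, while lengthening the confidence
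intervals by at most a bounded factor. We show that this is possible if and only
if $d_2-d_1\le 1/6$. Below this threshold a power of $n$ can be gained, with no
asymptotic increase in length and without Cram\'er's condition. Above it,
allowing intervals $L$ times as long as the classical ones gives a smallest
possible error of $L^{-\gamma+o(1)}n^{-1/2}$, and we find $\gamma$ in closed form.
\end{abstract}

\section{Introduction and background}\label{intro}

Cs\"org\H{o}, Nasari and Ould-Haye \cite{CNO} proposed to draw inference about
the mean $\mu$ of a short or long memory linear process $X_1,X_2,\ldots$ from a
pivot of the form
\begin{equation}\label{pivot}
G_n(w):=\frac{\sum_{i=1}^n w_i(X_i-\mu)}
{\big(\Var_{X|w}\sum_{i=1}^n w_iX_i\big)^{1/2}}.
\end{equation}
Their weights $w_i$ are proportional to $|m_i-1|$, where $(m_1,\ldots,m_n)$ is
multinomial$(n;1/n,\ldots,1/n)$ and independent of the data. Two features
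distinguish this choice. The weights have a nonzero sum, so that $\mu$ does not
drop out of (\ref{pivot}). Also, the same weights serve for every value of the
memory parameter $d\in[0,1/2)$. The authors prove central limit theorems (CLTs)
for (\ref{pivot}) and for its Studentized versions. Simulations of the latter
lead them to suggest that weighting speeds up the convergence to normality
(cf.\ Remark 4.1 of \cite{CNO}).

For independent or weakly dependent data, suitable weights do have this effect.
Klartag and Sodin \cite{KS} showed that many weighted sums of i.i.d.\ variables
with four moments are normal to within $O(1/n)$, instead of the classical
$O(n^{-1/2})$. Their weights remove both the skewness and the lattice effects.
Nasari \cite{Nasari} used non-centered random weights to reduce the skewness of
pivots for i.i.d.\ data, and pointed out a trade-off between the accuracy and the
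length of the resulting confidence intervals. Closest to the present work,
Nasari and Ould-Haye \cite{NO} extended this idea to linear processes. They shift
the weights by a root of a cubic whose coefficients involve the third moments of
the process. Their Edgeworth expansion, with remainder $O(1/n)$, is for
exponentially decaying coefficients. For long memory they prove a CLT without a
rate.

Here we ask what the best weights can achieve when, as in \cite{CNO}, they have
to serve for many values of $d$ at once. \emph{Over how wide a range of memory
parameters can one set of weights beat the rate $n^{-1/2}$, if the confidence
intervals are to keep their classical order of length?} We know of no earlier
treatment of this question. The answer is that the range may have length $1/6$,
and no more. For longer ranges we find the exact exponent in the trade-off
between accuracy and length. The obstruction is that the third cumulant of a
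weighted sum, continued analytically in $d$, has a pole at $d=2/3$ whose residue
depends only on the sum of the weights.

Section \ref{main} states the results for given weights. Section \ref{random}
deals with random weights and with confidence bounds. All proofs are collected in
Section \ref{proofs}.

\section{Rates in the CLT for weighted pivots of the population mean}\label{main}

We consider the fractionally integrated linear processes
\begin{equation}\label{model}
X_i=\mu+\sum_{k=0}^\infty a_k(d)\zeta_{i-k},\qquad
\sum_{k=0}^\infty a_k(d)x^k=\frac{\psi(x)}{(1-x)^{d}},\qquad 0\le d<\tfrac12 .
\end{equation}
The innovations $\zeta_k$ are i.i.d.\ with
\[
E\zeta_1=0,\qquad E\zeta_1^2=1,\qquad \kappa:=E\zeta_1^3\ne0,\qquad
E\zeta_1^4<+\infty .
\]
Their distribution may be lattice. The short memory filter
$\psi(x)=\sum_{k\ge0}\psi_kx^k$ has real coefficients with
$\sum k|\psi_k|<+\infty$, has no zeros on $|x|=1$, and is normalized by
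$\psi(1)=1$. This includes the filters of all causal invertible FARIMA models.
The process has short memory if $d=0$ and long memory if $d>0$. We keep $\psi$
and the law of $\zeta_1$ fixed, and let $d$ vary.

\medskip\noindent
\textbf{Notations}. A \emph{weight vector} is a $w\in\mathbb{R}^n$ with
$\sum_i w_i=n$. Any weights with a nonzero sum can be rescaled to this form, and
negative entries are allowed. The vector $\one=(1,\ldots,1)$ gives the classical
pivot. With $\Phi$ the standard normal distribution function, we put
\[
\Delta_n(w,d):=\sup_{t\in\mathbb{R}}\big|P_{X|w}(G_n(w)\le t)-\Phi(t)\big|,
\qquad
\ell_n(w,d):=\Big(\frac{\Var_{X|w}\sum w_iX_i}{\Var\sum X_i}\Big)^{1/2}.
\]
The subscript $X|w$ indicates that $w$ is held fixed. Thus $\ell_n$ is the length
of the confidence interval for $\mu$ based on $G_n(w)$, relative to that of the
classical one. For $J=[d_1,d_2]\subset[0,1/2)$, we write $\Delta_n(w,J)$ and
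$\ell_n(w,J)$ for the suprema over $d\in J$.

\begin{thm}\label{threshold}
(A) If $d_2-d_1<1/6$, then there are $\eta>0$ and weight vectors $w^{(n)}$,
depending only on $J$, such that, as $n\to+\infty$,
\[
\ell_n(w^{(n)},J)\to1\qquad\text{and}\qquad
\Delta_n(w^{(n)},J)=O(n^{-1/2-\eta}).
\]
(B) If $d_2-d_1=1/6$, then there are weight vectors $w^{(n)}$, depending only on
$J$, such that
\[
\ell_n(w^{(n)},J)=O(1)\qquad\text{and}\qquad \Delta_n(w^{(n)},J)=o(n^{-1/2}).
\]
For $J=[0,1/6]$, any weight vectors with the latter property satisfy
$\liminf_n\ell_n(w^{(n)},J)>1$.

\noindent
(C) If $d_2-d_1>1/6$, then all weight vectors with $\ell_n(w^{(n)},J)=O(1)$
satisfy
\[
\liminf_{n\to+\infty}\sqrt n\,\Delta_n(w^{(n)},J)>0 .
\]
\end{thm}

In case (C) only the constant in front of $n^{-1/2}$ can be improved. The next
result tells how much of it can be bought with longer intervals. For $L\ge1$, let
\[
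\mathcal{E}_n(L):=\inf\big\{\sqrt n\,\Delta_n(w,J):\ w\text{ is a weight vector
with }\ell_n(w,J)\le L\big\}.
\]

\begin{thm}\label{tradeoff}
Let $d_2-d_1>1/6$. Then, as $L\to+\infty$, both $\liminf_n\mathcal{E}_n(L)$ and
$\limsup_n\mathcal{E}_n(L)$ are of the form $L^{-\gamma+o(1)}$, where
\begin{equation}\label{gamma}
\gamma=\frac{3}{\omega_0},\qquad
\omega_0:=\frac2\pi\arcsin\frac{d_2-d_1-1/6}{1/2-d_1}.
\end{equation}
\end{thm}

For example, $\gamma=9$ for $J=[0,5/12]$. The exponent does not depend on $\psi$
or on the innovations, and it tends to infinity as $d_2$ decreases to $d_1+1/6$.

\begin{remark}
The following heuristic locates the threshold. The third cumulant of $\sum X_i$
is of order $n^{1+3d}$. Cancelling it at $d_2$ with one negative weight takes a
weight of order $n^{1/3+d_2}$. The square of this weight is at most of the order
$n^{1+2d_1}$ of the variance at $d_1$ exactly when $d_2-d_1\le1/6$. One weight
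serves for one value of $d$ only. For a whole interval we use corrections at many
scales.
\end{remark}

The last result of this section concerns the rate $1/n$ known from the
independent case.

\begin{thm}\label{oneovern}
(A) If $d_1=d_2$, then for each $L>1$ there are weight vectors with
$\limsup_n\ell_n(w^{(n)},J)\le L$ and $\Delta_n(w^{(n)},J)=O(1/n)$.

\noindent
(B) If $d_1<d_2$ and $E\zeta_1^4\ne3$, then there is $\eta'>0$, depending only on
$J$, such that all weight vectors with $\ell_n(w^{(n)},J)=O(1)$ satisfy
$\liminf_n n^{1-\eta'}\Delta_n(w^{(n)},J)>0$.
\end{thm}

Hence, if $0<d_2-d_1<1/6$ and $E\zeta_1^4\ne3$, the best rate is separated from
both $n^{-1/2}$ and $n^{-1}$ by a power of $n$. We do not determine its exponent.

\section{Random weights and confidence bounds for the population mean $\mu$}
\label{random}

With $\Phi(z_{1-\alpha})=1-\alpha$, the pivot $G_n(w)$ yields the confidence bound
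\begin{equation}\label{bound}
\mu\ \ge\ \frac1n\sum_{i=1}^n w_iX_i-\frac{z_{1-\alpha}}{n}
\Big(\Var_{X|w}\sum_{i=1}^n w_iX_i\Big)^{1/2},
\end{equation}
and $\Delta_n(w,d)$ is the supremum over $\alpha$ of its coverage error. Now let
$w^{(n)}$ be random weight vectors, independent of the data, with a law $P_w$ that
does not depend on $d$. We write $P_{X,w}$ for the joint law. Conditionally on
the weights, randomization cannot move the threshold.

\begin{corollary}\label{conditional}
If $d_2-d_1>1/6$ and $\ell_n(w^{(n)},J)=O_{P_w}(1)$, then
$\big(\sqrt n\,\Delta_n(w^{(n)},J)\big)^{-1}=O_{P_w}(1)$.
\end{corollary}

The obstruction persists under the joint law when the length of the interval is
asymptotically non-random. It also holds pointwise in $d$: controlling the length
at a single $d_1$ rules out an improved rate at nearly every $d>d_1+1/6$.

\begin{thm}\label{joint}
Let $0\le d_1<1/3$. Assume that $\sup_nE_w\ell_n(w^{(n)},d_1)^4<+\infty$, and that
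$\Var_w\ell_n(w^{(n)},d)\to0$ for each $d\in(d_1+1/6,1/2)$. Then, for each
$\delta>0$, there are only finitely many $d\in[d_1+1/6+\delta,1/2)$ for which
\begin{equation}\label{jointrate}
\sup_{t\in\mathbb{R}}\big|P_{X,w}(G_n(w^{(n)})\le t)-\Phi(t)\big|=o(n^{-1/2}).
\end{equation}
The assumptions hold for all non-random weight vectors with
$\ell_n(w^{(n)},d_1)=O(1)$. With $d_1=0$, they also hold for all exchangeable
weight vectors with $\sup_nE_w(w_1^{(n)})^4<+\infty$, including those of \cite{CNO}.
\end{thm}

\begin{remark}
Like Theorem 2.1 of \cite{CNO}, our results are for the pivot normalized by its
exact standard deviation. We make no claim about the additional error caused by
Studentization, or about weights computed from the data. Our lower bounds concern
one-sided coverage as in (\ref{bound}). In a symmetric two-sided interval the
errors in the two tails can cancel.
\end{remark}

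\section{Proofs}\label{proofs}

Throughout, $d_*:=d_1+1/6$. Positive constants $c,C$ may depend on $J$, $\psi$,
the law of $\zeta_1$ and parameters declared to be fixed, but not on $n$, $w$ or
$d\in J$. We use the following classical results.

\emph{Two-constants theorem} (\cite[Section 4.3]{Ransford}). Let $f$ be
holomorphic in a bounded domain and continuous on its closure. If $|f|\le M$
everywhere and $|f|\le M\varepsilon$ on a part of the boundary with harmonic
measure $\omega$ at $z_0$, then $|f(z_0)|\le M\varepsilon^{\omega}$.

\emph{Polynomial approximation}. Let $K\subset\mathbb{C}$ be compact with
connected complement. By Mergelyan's theorem (\cite[Theorem 20.5]{Rudin}), a
function continuous on $K$ and holomorphic in its interior is a uniform limit of
polynomials on $K$. For open $U\supset K$, the Bernstein--Walsh theorem
(\cite[Section 6.3]{Ransford}) and the uniform boundedness principle give $C$ and
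$\vartheta<1$ such that, for all bounded holomorphic $f$ on $U$,
\begin{equation}\label{BW}
\min_{\deg q\le r}\ \sup_K|f-q|\le C\vartheta^r\sup_U|f|,\qquad r\ge1 .
\end{equation}
Our sets and functions are symmetric under complex conjugation, so the
polynomials can be taken with real coefficients.

We also need one harmonic measure. For $0<a<x$, the map $\sqrt{z^2-a^2}$ takes
$\{\re z>0\}\setminus(0,a]$ onto the right half-plane, and the two sides of the
slit onto $[-ia,ia]$. Hence the harmonic measure of the slit at $x$ is
\begin{equation}\label{slit}
\frac2\pi\arcsin\frac ax .
\end{equation}

\subsection*{Cumulants of the pivot}

Define the sequence $\beta(z)$ by $(1-x)^{-z}=\sum_{k\ge0}\beta_k(z)x^k$. Then
$\beta(z)*\beta(z')=\beta(z+z')$, and $\|\beta(-s)\|_1\le2$ for $0\le s\le1$. By
Stirling's formula, locally uniformly in $z\in\mathbb{C}$,
\begin{equation}\label{stirling}
\beta_k(z)=(k+1)^{z-1}/\Gamma(z)+O\big((k+1)^{\re z-2}\big).
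\end{equation}
Given $w\in\mathbb{R}^n$, let $v_j=w_{n-j}$ for $0\le j<n$ and $v_j=0$ otherwise.
Put $u(z)=\beta(z)*v$ and $b(d)=\psi*u(d)$. Then
$\sum_iw_i(X_i-\mu)=\sum_{k\ge0}b_k(d)\zeta_{n-k}$, and
$\|b(d)\|_2\asymp\|u(d)\|_2$ by Parseval's identity. Since
$\psi(x)-1=(1-x)\tilde\psi(x)$ with $\tilde\psi\in\ell^1$, we have
\begin{equation}\label{filter}
b(d)-u(d)=\tilde\psi*u(d-1).
\end{equation}
We set $\theta=b(d)/\|b(d)\|_2$, $S_p=\sum_k\theta_k^p$, and
\[
V_w(d)=n^{-1-2d}\sum_kb_k(d)^2,\qquad F_w(d)=n^{-1-3d}\sum_kb_k(d)^3,
\]
so that
\begin{equation}\label{S3}
G_n(w)=\sum_k\theta_k\zeta_{n-k},\qquad S_3=n^{-1/2}F_w(d)V_w(d)^{-3/2}.
\end{equation}
For weight vectors and $d\in J$,
\begin{equation}\label{variance}
c\le V_w(d)\le \frac Cn\sum_iw_i^2,\qquad\text{and so}\qquad
V_\one(d)\asymp1,\quad \ell_n(w,d)^2\asymp V_w(d).
\end{equation}
The lower bound follows from
$n=(\beta(1-d)*u(d))_{n-1}\le Cn^{1/2-d}\|u(d)\|_2$. The upper bound holds for all
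$w\in\mathbb{R}^n$. To see it, split $\beta(d)$ after the index $n$. The first
part has $\ell^1$ norm $\beta_n(1+d)\le Cn^d$, the second has $\ell^2$ norm at
most $Cn^{d-1/2}$, and $\|v\|_1\le\sqrt n\|v\|_2$.

\begin{lemma}\label{chf}
Let $G=\sum\theta_k\zeta_k$, where $\theta$ is any real sequence with
$\|\theta\|_2=1$. Let $f_G$ be its characteristic function and
$\Delta=\sup_t|P(G\le t)-\Phi(t)|$. Then, for $|t|\le c_0/\|\theta\|_\infty$,
\begin{equation}\label{expansion}
\big|f_G(t)-e^{-t^2/2}(1-i\kappa S_3t^3/6)\big|\le CS_4t^4e^{-t^2/8}.
\end{equation}
Moreover,
\begin{equation}\label{reverse}
E\big(Ge^{-G^2/2}\big)=-\frac{\kappa S_3}{8\sqrt2}+O(S_4),\qquad
|S_3|\le C(\Delta+S_4).
\end{equation}
If $E\zeta_1^4\ne3$, then also $S_4\le C\Delta$.
\end{lemma}

\begin{proof}
For small $c_0$, Taylor's formula gives $f_G(t)=e^{-t^2/2+x}$ with $|x|\le t^2/4$
and $x=-i\kappa S_3t^3/6+O(S_4t^4)$. As $|e^x-1-x|\le|x|^2e^{|x|}$ and
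$S_3^2\le S_4\le1$, (\ref{expansion}) follows. For larger $|t|$ we have
$S_4t^4\ge c_0^4$, so the left side of (\ref{expansion}) is at most $CS_4t^4$ for
all $t$. Now $E(Ge^{-G^2/2})=\int t\,\im f_G(t)\,d\Phi(t)$ gives the first part of
(\ref{reverse}). The second part follows because $xe^{-x^2/2}$ is odd and of
bounded variation.

Suppose the last claim fails, so that $\Delta=o(S_4)$ along a sequence of
$\theta$'s. Then $\|\theta\|_\infty\to0$. Otherwise, passing to a limit, a nonzero
multiple of $\zeta_1$ would be a convolution factor of the normal law, and hence
normal by Cram\'er's theorem (\cite[XV.8]{Feller}). Thus $S_4\to0$ and
$S_3=O(S_4)$. One more term of Taylor's formula gives, for each $t$,
\[
\big(\re f_G(t)-e^{-t^2/2}\big)/S_4\to(E\zeta_1^4-3)\,t^4e^{-t^2/2}/24 .
\]
Integrate against $d\Phi(t)$. By dominated convergence,
$(Ee^{-G^2/2}-\int e^{-x^2/2}d\Phi(x))/S_4$ has a nonzero limit. Its absolute
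value is at most $2\Delta/S_4$, a contradiction.
\end{proof}

The next lemma is the source of the obstruction. For $R\ge1$ let
$P_R(z)=\prod_{2\le l\le3R+1}(z-l/3)$.

\begin{lemma}\label{continuation}
To each weight vector $w$ there corresponds a meromorphic function $\tilde F_w$ on
$\mathbb{C}$, with at most simple poles at $2/3,1,4/3,\ldots$ and no others, whose
residue at $2/3$ is $-1/(3\Gamma(2/3)^3)$. Fix $\delta\in(0,1/2)$ and $R\ge1$, and
put $\lambda=\ell_n(w,d_1)$.

\noindent
(i) If $\re z\ge d_*+\delta$ and $|z|\le R$, then
$|P_R(z)\tilde F_w(z)|\le C\lambda^3$.

\noindent
(ii) If $d_*+\delta\le d\le d_2$, then
\[
V_w(d)\le C\lambda^2,\qquad S_4\le C\lambda^4n^{-2/3},\qquad
|F_w(d)-\tilde F_w(d)|\le C\lambda^3n^{-\delta}.
\]
(iii) If $\|u(d_1)\|_3\le\Lambda n^{d_1+1/3}$ for some $\Lambda\ge\lambda$, then
(i) and (ii) hold with $d_1$ and $\Lambda$ in place of $d_*$ and $\lambda$.
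\end{lemma}

\begin{proof}
We have $\|u(d_1)\|_2\le C\lambda n^{d_1+1/2}$ and $u(z)=\beta(z-d_1)*u(d_1)$.
Apply Young's inequality, measuring the first $3n$ terms of $\beta(z-d_1)$ in
$\ell^r$ with $1/r=1/2+1/p$. By (\ref{stirling}), for $p\in\{2,3,\infty\}$ and
locally uniformly in the half-plane $\re z>d_1+1/2-1/p$,
\begin{equation}\label{young}
\big\|(u_k(z))_{k<3n}\big\|_p\le C\lambda n^{\re z+1/p}.
\end{equation}
For $p=3$ this half-plane is $\re z>d_*$.

The $u_k(1)$ are the partial sums of $v$, and they are $O(\lambda n)$ by
(\ref{young}) with $p=\infty$. By summation by parts, the moments
$M_l=n^{-1}\sum_jv_j(j/n)^l$ satisfy $|M_l|\le C\lambda$ uniformly in $l\ge0$.
Also $M_0=1$. For $x\ge3$ put
\[
T_z(x)=\frac1{n\Gamma(z)}\sum_{j=0}^{n-1}v_j\Big(x-\frac jn\Big)^{z-1}
=\frac{x^{z-1}}{\Gamma(z)}\sum_{l\ge0}\beta_l(1-z)M_lx^{-l}.
\]
Write $(\sum_l\beta_l(1-z)M_ls^l)^3=\sum_lQ_l(z)s^l$. The $Q_l$ are polynomials
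and $Q_0=1$. Cauchy's estimate on $|s|=1/2$ gives $|Q_l(z)|\le C\lambda^32^l$ for
$|z|\le R$. For $\re z<2/3$, termwise integration yields
\begin{equation}\label{series}
\int_3^\infty T_z(x)^3dx=\frac1{\Gamma(z)^3}\sum_{l\ge0}
\frac{Q_l(z)\,3^{3z-2-l}}{l+2-3z}.
\end{equation}
Define $\tilde F_w(z)$ as the entire function $n^{-1-3z}\sum_{k<3n}u_k(z)^3$ plus
the right side of (\ref{series}). The claims about the poles and the residue
follow, and so does (i), by (\ref{young}).

Since $v=\beta(-d_1)*u(d_1)$, we have
$\|v\|_1\le\sqrt n\|v\|_2\le C\lambda n^{1+d_1}$. Hence, by (\ref{stirling}), for
$x\ge3$ and $d\in J$,
\[
\big|n^{-d}u_{\lfloor nx\rfloor}(d)-T_d(x)\big|\le Cn^{-2}\|v\|_1x^{d-2}
\le C\lambda n^{-1/2}x^{d-2},
\]
while $|T_d(x)|\le C\lambda x^{d-1}$. Together with (\ref{young}), this gives, for
$d$ as in (ii) and $p=2,3$,
\[
\|u(d)\|_p\le C\lambda n^{d+1/p},\qquad
\Big|n^{-1-3d}\sum_ku_k(d)^3-\tilde F_w(d)\Big|\le C\lambda^3n^{-1/2}.
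\]
The same norm bounds hold for $b(d)$. They imply the first two claims of (ii), in
view of (\ref{variance}) and $S_4\le\|\theta\|_3^4$. The third claim follows from
(\ref{filter}) and $\|\beta(d-1-d_1)\|_1\le2$, which give
\begin{equation}\label{bu}
\|b(d)-u(d)\|_3\le C\|u(d_1)\|_3\le C\|u(d_1)\|_2\le C\lambda n^{d+1/3-\delta}.
\end{equation}

For (iii), use $\ell^1*\ell^3\subset\ell^3$ in the case $p=3$ of (\ref{young}).
This gives the bound $C\Lambda n^{\re z+1/3}$ for $\re z>d_1$. In (\ref{bu}), use
the assumed bound on $\|u(d_1)\|_3$. The rest is unchanged.
\end{proof}

For $0<a<d_2$, let $\omega(a,R)>0$ be the harmonic measure at $2/3$ of the slit
$(a,d_2]$ in the domain $\{\re z>a,\ |z|<R\}\setminus(a,d_2]$. The value of
$P_R\tilde F_w$ at $2/3$ is nonzero and depends only on $R$. Thus, if
$|P_R\tilde F_w|\le CM$ in this domain and $|\tilde F_w|\le CM\varepsilon$ on the
slit, the two-constants theorem gives
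\begin{equation}\label{two}
M\varepsilon^{\omega(a,R)}\ge c .
\end{equation}

\subsection*{Construction of weights}

A \emph{taper} is a real $h\in C_c^\infty(0,1)$ with $\int h=1$. We put
$N(h)=\|h''\|_\infty$, so that $1\le\|h\|_\infty\le\|h'\|_\infty\le N(h)$. Let
$w^h$ be the weight vector with $v_j=n\int_{j/n}^{(j+1)/n}h$. For rapidly
decreasing $f$, let $I^0f=f$ and
\[
I^df(x)=\int_{-\infty}^x\frac{(x-t)^{d-1}}{\Gamma(d)}f(t)\,dt,\qquad
\cV_f(d)=\int_{\mathbb{R}}(I^df)^2,\qquad \cF_f(d)=\int_{\mathbb{R}}(I^df)^3 .
\]
Write $\|f\|_*=\|f\|_2+\|f\|_\infty$. Splitting the integral at $t=x-1$ shows
that, uniformly in $0\le d\le d_2$,
\begin{equation}\label{decay}
|f(x)|\le(1+|x|)^{-3}\quad\text{implies}\quad |I^df(x)|\le C(1+|x|)^{d_2-1},
\end{equation}
and hence $\|I^df\|_*\le C$. We also note that
\begin{equation}\label{perturb}
\Big|\int(H+f)^p-\int H^p\Big|\le C\|f\|_*\big(\|H\|_2+\|f\|_*\big)^{p-1},
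\qquad p=2,3 .
\end{equation}
The idea that unequal weights can replace Cram\'er's condition, used in the next
lemma, is that of \cite{KS}.

\begin{lemma}\label{discrete}
There are $c$, $C$ and $n_0$ such that, for $n\ge n_0$, $d\in J$ and every taper
$h$ with $N:=N(h)\le n^{1/14}$, we have $\cV_h(d)\ge c$ and
\[
|V_{w^h}(d)-\cV_h(d)|\le\frac C{\sqrt n},\qquad
\Delta_n(w^h,d)\le\frac{C\,|\cF_h(d)|}{\sqrt n\,\cV_h(d)^{3/2}}+\frac{CN^2}n .
\]
\end{lemma}

\begin{proof}
Let $H=I^dh=I^{1+d}h'$ and $\varepsilon_n=Nn^{-1}\log n$. By (\ref{decay}),
$\|H\|_*+\|H'\|_*\le CN$. We have
$u_k(d)=\sum_{j=0}^k(v_j-v_{j-1})\beta_{k-j}(1+d)$ and
$v_j-v_{j-1}=n^{-1}h'(j/n)+O(Nn^{-2})$. So, by (\ref{stirling}), for $k<3n$,
\[
n^{-d}u_k(d)=\frac1{n\Gamma(1+d)}\sum_{j=0}^kh'\Big(\frac jn\Big)
\Big(\frac{k+1-j}n\Big)^d+O(\varepsilon_n)
=H\Big(\frac{k+1}n\Big)+O(\varepsilon_n).
\]
The last step compares a Riemann sum with the integral of a function of total
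variation $O(N)$. For $x\ge3$, (\ref{stirling}) gives directly
$n^{-d}u_{\lfloor nx\rfloor}(d)=H(x)+O(Nn^{-1}x^{d-2})$. Thus the step function
$n^{-d}u_{\lfloor n\cdot\rfloor}(d)$ is within $C\varepsilon_n$ of $H$ in
$\|\cdot\|_*$. It is therefore also within $C\varepsilon_n$ of its own translate
by $1/n$. As $u_k(d-1)=u_k(d)-u_{k-1}(d)$, (\ref{filter}) yields
\begin{equation}\label{step}
\|n^{-d}b_{\lfloor n\cdot\rfloor}(d)-H\|_*\le C\varepsilon_n .
\end{equation}
By (\ref{perturb}), $|V_{w^h}-\cV_h|\le CN\varepsilon_n\le Cn^{-1/2}$ and
$|F_{w^h}-\cF_h|\le CN^2n^{-1/2}$. With (\ref{variance}) we get $\cV_h\ge c$,
$\|\theta\|_\infty\le CN/\sqrt n$ and $S_4\le CN^2/n$.

By Esseen's inequality (\cite[XVI.3]{Feller}), with $G=G_n(w^h)$,
\[
\Delta_n(w^h,d)\le C\int_{-n}^n\frac{|f_G(t)-e^{-t^2/2}|}{|t|}\,dt+\frac Cn .
\]
By (\ref{expansion}), the range $|t|\le c\sqrt n/N$ contributes at most
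$C(|S_3|+S_4)$, which by (\ref{S3}) is of the required size. It remains to show
that $|f_G(t)|\le\exp(-cn^{9/14})$ for $c\sqrt n/N\le|t|\le n$.

Put $s=t(nV_{w^h}(d))^{-1/2}$, so that $t\theta_k=sn^{-d}b_k(d)$ and
$cN^{-2}\le|s|\le C\sqrt n$. The function
$\Theta(y)=1-|Ee^{iy\zeta_1}|^2=E(1-\cos(y(\zeta_1-\zeta_2)))$ is even,
nonnegative and Lipschitz. Since $1-x^{-1}\sin x\ge c\min(1,x^2)$, we have
$\int_0^{1/2}\Theta(sy)dy\ge c\min(1,s^2)$. Next, $H(0)=0$, and
$I^{1-d}H(1)=\int h=1$ forces $\max_{[0,1]}|H|\ge\Gamma(2-d)>1/2$. As
$|H'|\le CN$, a change of variables gives
\[
\int_0^1\Theta(sH(x))\,dx\ge\frac cN\int_0^{1/2}\Theta(sy)\,dy\ge cN^{-5}.
\]
By (\ref{step}), for $n\ge n_0$,
\[
-2\log|f_G(t)|\ge\sum_{k<n}\Theta(t\theta_k)
\ge n\big(cN^{-5}-C\sqrt n\,\varepsilon_n\big)\ge cn^{9/14}.\qedhere
\]
\end{proof}

We now turn the cancellation of $\cF_h$ into a problem of polynomial
approximation. Fix $\tau\in(0,1]$ and a taper $h_0$. Let $g$ be a real even
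Schwartz function whose Fourier transform $\hat g\ge0$ is positive at $\pm1,\pm2$
and is supported in small neighbourhoods of these points. Then $\int g=0$. The
function $I^dg$ has Fourier transform $(i\xi)^{-d}\hat g(\xi)$, so it is a
Schwartz function, uniformly in $0\le d\le1/2$. Also $\cV_g(d)\asymp1$. Write
$\cF_g$ as an integral over three frequencies with sum zero, and add up the six
sign patterns. This gives, for $z=d$,
\[
\cF_g(z)=\frac3{2\pi^2}\cos\frac{\pi z}2\int_0^\infty\!\!\int_0^\infty
\frac{\hat g(\xi_1)\hat g(\xi_2)\hat g(\xi_1+\xi_2)}
{(\xi_1\xi_2(\xi_1+\xi_2))^{z}}\,d\xi_1d\xi_2 ,
\]
and the right side is entire. We take the neighbourhoods so small that
$|\log(\xi_1\xi_2(\xi_1+\xi_2)/2)|\le\tau/4$ on the support of the integrand. For
$|\im z|\le\pi/\tau$, the double integral multiplied by $2^z$ then has positive
real part. So in this strip $\cF_g$ vanishes only at the odd integers.

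The function $\cF_{h_0}$ extends holomorphically to
$\{\re z>-1\}\setminus[2/3,\infty)$. Indeed, it is the sum of
$\int_0^3(I^{1+z}h_0')^3$ and the series in (\ref{series}) formed with
$M_l=\int t^lh_0(t)dt$. Put
\[
y(z)=e^{-\tau(z-d_*)},\qquad y_0=y(2/3),\qquad Y=y(J)=[y(d_2),e^{\tau/6}].
\]
It follows that $\phi(y(z))=-\cF_{h_0}(z)/\cF_g(z)$, for $|\im z|<\pi/\tau$,
defines a holomorphic function $\phi$ on
\[
W=\{|y|<e^\tau\}\setminus(-\infty,y_0]\ \supset\ Y .
\]

\begin{lemma}\label{assemble}
Let $1\le m\le k_1\le\dots\le k_r$ be integers, no value occurring more than three
times among the $k_j$. Let $\alpha_1,\ldots,\alpha_r$ be real, and put
$p(y)=\sum_j\alpha_j^3y^{k_j}$ and $B=1+\sum_j\alpha_j^2$. There is a taper $h$
with $N(h)\le CB^{1/2}e^{\tau k_r}$ such that, for every $A>0$ and $d\in J$,
\begin{align*}
\cV_h(d)&=\cV_{h_0}(d)+\cV_g(d)\sum_j\alpha_j^2e^{-2\tau k_j(d-d_1)/3}
+O(Be^{-Am}),\\
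\cF_h(d)&=\cF_g(d)\big\{p(y(d))-\phi(y(d))\big\}+O(B^{3/2}e^{-Am}).
\end{align*}
The constants depend only on $J,\tau,g,h_0$ and $A$.
\end{lemma}

\begin{proof}
Choose $a>0$ such that $h_0$, and hence $I^dh_0$, vanishes on $(-\infty,3a]$. Let
$x_j=a(1+1/j)$. The intervals $U_j=\{t:|t-x_j|\le a/(4j^2)\}$ are disjoint and lie
in $[a,3a]$. With $s_j=e^{-\tau k_j/3}$, put
\[
g_j(t)=\alpha_js_j^{-1/2-d_1}g\big((t-x_j)/s_j\big).
\]
Then $I^dg_j(t)=\alpha_js_j^{d-d_1-1/2}(I^dg)((t-x_j)/s_j)$, so that
\begin{equation}\label{scaling}
\cV_{g_j}(d)=\alpha_j^2s_j^{2(d-d_1)}\cV_g(d),\qquad
\cF_{g_j}(d)=\alpha_j^3y(d)^{k_j}\cF_g(d).
\end{equation}
As $j\le3k_j$, we have $j^2\le Cs_j^{-1/2}$. Hence
$|t-x_j|/s_j\ge c(1+|t|)s_j^{-1/2}$ outside $U_j$. The rapid decay of $I^dg$ gives,
for every $A>0$ and $0\le d\le d_2$,
\begin{equation}\label{leak}
|I^dg_j(t)|\le C|\alpha_j|e^{-Ak_j}(1+|t|)^{-3},\qquad t\notin U_j .
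\end{equation}
Note that $\sum_j|\alpha_j|e^{-Ak_j}\le CB^{1/2}e^{-Am}$.

Take a real $\chi\in C_c^\infty(0,1)$ equal to one on $[a,3a]$, and define
\[
\rho=(1-\chi)\sum_jg_j,\qquad h=\Big(1+\int\rho\Big)h_0+\sum_jg_j-\rho .
\]
This is a taper. The bound on $N(h)$ holds because $g_j$ and its first two
derivatives are $O(|\alpha_j|s_j^{-3})$. By (\ref{leak}) with $d=0$,
$|\rho(t)|\le CB^{1/2}e^{-Am}(1+|t|)^{-3}$. So, by (\ref{decay}) and (\ref{leak}),
$I^dh$ is within $CB^{1/2}e^{-Am}$ in $\|\cdot\|_*$ of
\[
H=I^dh_0+\sum_j1_{U_j}I^dg_j .
\]
The summands of $H$ have disjoint supports, and $\|H\|_2\le CB^{1/2}$. The lemma
now follows from (\ref{perturb}), (\ref{scaling}) and (\ref{leak}).
\end{proof}

Thus we have to approximate $\phi$ on $Y$ by polynomials whose coefficients are as
small as possible. The segment $Y$ lies outside the closed unit disc, touches it,
or enters it, according as $d_2-d_1$ is less than, equal to, or greater than $1/6$.

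\subsection*{Proof of Theorem \ref{threshold}}

\emph{Part (A).} Take $\tau=1$. Then $Y\subset(1,e^{1/6}]$. Let
$K=\{|y|\le1\}\cup Y$. Let $U$ be the union of disjoint neighbourhoods of the
disc and of $Y$, the second one relatively compact in $W$. Put $f=0$ on the first
and $f=y^{-m}\phi(y)$ on the second, so that $f$ is bounded uniformly in $m$. By
(\ref{BW}), there is a polynomial $q$ of degree at most $C_1m$ with
$|f-q|\le Ce^{-3m}$ on $K$. Here $C$ depends on $h_0$, but $C_1$ depends only on $J$.

By Cauchy's estimate, the coefficients $\alpha_j^3$ of $p=y^mq$ are $O(e^{-3m})$.
So $\sum\alpha_j^2\le Cme^{-2m}$. Also $|p-\phi|\le Ce^{-2m}$ on $Y$. For
$m\ge m_0(h_0)$, Lemma \ref{assemble} therefore gives a taper $h_m$ with
\begin{equation}\label{sub}
N(h_m)\le e^{(C_1+2)m},\qquad \sup_J|\cV_{h_m}-\cV_{h_0}|\le e^{-m},\qquad
\sup_J|\cF_{h_m}|\le e^{-m}.
\end{equation}
Now let $h_0$ vary with $m$ and tend to $1_{[0,1]}$ in $L^2$, so slowly that
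$m\ge m_0(h_0)$ and $N(h_0)\le e^m$ for all large $m$. Take
\[
\eta=\frac1{14(C_1+2)},\qquad m=\lfloor\eta\log n\rfloor,\qquad w^{(n)}=w^{h_m}.
\]
None of these choices involves $\psi$ or the innovations. Lemma \ref{discrete}
gives $\Delta_n(w^{(n)},J)=O(n^{-1/2-\eta}+n^{-6/7})=O(n^{-1/2-\eta})$. It also
gives $V_{w^{(n)}}-V_{w^{h_0}}\to0$ uniformly on $J$. Since $V_w^{1/2}$ is a norm
in $w$, the upper bound in (\ref{variance}) yields
\begin{equation}\label{flat}
\big|V_{w^{h_0}}(d)^{1/2}-V_\one(d)^{1/2}\big|\le C\|h_0-1_{[0,1]}\|_2 .
\end{equation}
Hence $\ell_n(w^{(n)},J)\to1$.

\medskip\noindent
\emph{Part (B).} Take $\tau=1$ and fix $h_0$. Now $Y=[1,e^{1/6}]$. Given $m$, let
$f=\phi(1)$ on $\{|y|\le1+\delta\}$ and $f(y)=(y-\delta)^{-m}\phi(y-\delta)$ on
$[1+\delta,e^{1/6}]$. This function is continuous, and $|y^mf-\phi|\le1/m$ on $Y$
if $\delta>0$ is small enough. By Mergelyan's theorem, for every $\varepsilon>0$
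there is a polynomial $q$ within $\varepsilon$ of $f$ on its domain. The $k$th
coefficient of $q-\phi(1)$ has modulus at most $\varepsilon(1+\delta)^{-k}$. So,
for small $\varepsilon$, the polynomial $p=y^mq$ satisfies
\[
\sup_Y|p-\phi|\le2/m,\qquad B\le2+|\phi(1)|^{2/3}.
\]
Lemma \ref{assemble} gives tapers $h_m$ with $\sup_J\cV_{h_m}\le C$ and
$\sup_J|\cF_{h_m}|\to0$. Let $m\to+\infty$ with $n$ so slowly that
$N(h_m)\le n^{1/14}$. Lemma \ref{discrete} then proves the first claim.

For the second claim, suppose that $\ell_n(w^{(n)},0)\le1+o(1)$ along a
subsequence, and put $v'=v-\one$. Then $\|v'\|_2=O(\sqrt n)$ and $\sum v'_j=0$.
The inner product of $v'$ with the shift of $\one$ by $l$ places therefore has
modulus at most $|l|^{1/2}\|v'\|_2$. Hence
$\langle\psi*v',\psi*\one\rangle=O(\sqrt n)$, and
\[
\|\psi*v'\|_2^2=\|\psi*v\|_2^2-\|\psi*\one\|_2^2+O(\sqrt n)\le o(n).
\]
Convolution with $\beta(1/6)$ is bounded from $\ell^2$ to $\ell^3$
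(\cite[Theorem 381]{HLP}). Moreover, the sequence (\ref{filter}) for $w=\one$ has
bounded $\ell^2$ norm. Therefore
\[
\|b(1/6)-\beta(1/6)*\one\|_3=o(\sqrt n).
\]
The sequence $\beta(1/6)*\one$ is nonnegative and equals $\beta_k(7/6)$ for $k<n$.
Its $\ell^3$ norm is thus of exact order $\sqrt n$. Also $V_w(1/6)\asymp1$ by
(\ref{variance}). So at $d=1/6$ we have $S_3\ge cn^{-1/2}$ and
$S_4\le\|\theta\|_3^4\le Cn^{-2/3}$. By (\ref{reverse}),
$\Delta_n(w^{(n)},1/6)\ge cn^{-1/2}$ for large $n$ in the subsequence.

\medskip\noindent
\emph{Part (C).} Fix $0<\delta<d_2-d_*$ and $R\ge1$, and let $\ell_n(w,J)\le L$.
By (\ref{S3}), (\ref{reverse}) and Lemma \ref{continuation}(ii), for
$d_*+\delta\le d\le d_2$,
\[
|\tilde F_w(d)|\le CL^3\big(\sqrt n\,\Delta_n(w,J)+L^4n^{-1/6}+n^{-\delta}\big).
\]
By Lemma \ref{continuation}(i), (\ref{two}) applies with $M=L^3$. We obtain, with
$c$ independent of $L$,
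\begin{equation}\label{lower}
\liminf_{n\to+\infty}\mathcal{E}_n(L)\ge cL^{-3/\omega(d_*+\delta,R)}>0,
\qquad L\ge1 .
\end{equation}
This proves (C). $\square$

\subsection*{Proof of Theorem \ref{tradeoff}}

By (\ref{slit}), as $R\to+\infty$ and then $\delta\to0$,
\[
\omega(d_*+\delta,R)\to\frac2\pi\arcsin\frac{d_2-d_*}{2/3-d_*}=\omega_0 .
\]
So the lower bound follows from (\ref{lower}).

For the upper bound we approximate $\phi$ by bounded analytic functions, in the
manner of Walsh \cite{Walsh}. Fix $\omega\in(\omega_0,1)$ and $\varepsilon>0$. Let
\[
D=\{|y|<1+\delta\}\cup\{0<\re y<e^{\tau/6}+\delta,\ |\im y|<\delta\},
\]
and let $\omega_D$ be the harmonic measure of $Y$ in $D\setminus Y$ at $y_0$.
Apply the maximum principle in $\{|y|<1+\delta\}\setminus Y$. It shows that
$\omega_D$ is at most the harmonic measure, in this slit disc, of the slit
together with a boundary arc of length $O(\delta)$. The map
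$(1+\delta-y)/(1+\delta+y)$ and (\ref{slit}) then give
\[
\limsup_{\delta\to0}\omega_D\le\frac2\pi\arcsin
\frac{\tanh(\tau(d_2-d_*)/2)}{\tanh(\tau(2/3-d_*)/2)} .
\]
The right side tends to $\omega_0$ as $\tau\to0$. We fix $\tau$ and $\delta$ such
that $\omega_D<\omega$ and $D\subset\{|y|<e^\tau\}$. We also fix $h_0$.

Let $\mathcal{B}_r$ be the open ellipse with foci $\pm1$ whose semi-axes add up to
$r$. Mark on the boundary of the upper half of $D$ the endpoints of
$D\cap\mathbb{R}$ and of $Y$. This quadrilateral is conformally equivalent to a
rectangle $(0,\pi)\times(0,\log R)$, for some $R>1$, with $Y$ corresponding to the
lower side. Composing with $-\cos$ and reflecting, we get a conformal map
$\Psi$ of $D$ onto $\mathcal{B}_R$, increasing on the real axis, with
$\Psi(Y)=[-1,1]$.

In $\mathcal{B}_R\setminus[-1,1]$, the harmonic measure of $[-1,1]$ equals
$1-\log r/\log R$ on $\partial\mathcal{B}_r$. So $\Psi(y_0)$ is the left vertex of
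$\mathcal{B}_{R^{1-\omega_D}}$. As $D\setminus W=D\cap(-\infty,y_0]$, the preimage
of the closure of $\mathcal{B}_{R^{1-\omega}}$ is a compact subset of $W$. On it
$|y^{-m}\phi(y)|\le e^{C_2m}$ for all $m\ge1$, with a constant $C_2>0$.

Expand $(y^{-m}\phi)\circ\Psi^{-1}$ in Chebyshev polynomials. By Bernstein's
estimate (\cite[Theorem 8.1]{Trefethen}), the $j$th coefficient has modulus at
most $2e^{C_2m}R^{-(1-\omega)j}$. The $j$th polynomial is bounded by $1$ on
$[-1,1]$ and by $R^j$ on $\mathcal{B}_R$. Fix an integer $\nu$ so large that
$M:=R^{\omega\nu m}$ satisfies $e^{(C_2+1)m}\le M^\varepsilon$. Truncating the
expansion at degree $\nu m$ and composing with $\Psi$, we get a holomorphic
function $f$ on $D$ with
\[
\sup_D|f|\le Ce^{C_2m}M,\qquad
\sup_Y|f-y^{-m}\phi|\le Ce^{C_2m}M^{1-1/\omega}.
\]

By Mergelyan's theorem, there is a polynomial $q$ within $M^{1-1/\omega}$ of $f$
on $\{|y|\le1+\delta/2\}\cup Y$. Its $k$th coefficient has modulus at most
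$CM^{1+\varepsilon}(1+\delta/2)^{-k}$. We apply Lemma \ref{assemble} to the terms
of $y^mq$ together with the two terms $My^m$ and $-My^m$. These two cancel in $p$,
but they add to the variance. We have
\[
B\le CM^{2(1+\varepsilon)/3},\qquad
\sup_Y|p-\phi|\le CM^{1-1/\omega+\varepsilon}.
\]
For $A$ large enough, both remainders in Lemma \ref{assemble} are
$O(M^{1-1/\omega})$. Hence, for large $m$, the resulting taper $h$ satisfies on $J$
\[
cM^{2(1-\varepsilon)/3}\le cM^{2/3}e^{-m/3}\le\cV_h\le CM^{2(1+\varepsilon)/3},
\qquad |\cF_h|\le CM^{1-1/\omega+\varepsilon}.
\]
Keeping $h$ fixed and letting $n\to+\infty$ in Lemma \ref{discrete}, we obtain
\[
\limsup_n\ell_n(w^h,J)\le C_3M^{(1+\varepsilon)/3},\qquad
\limsup_n\sqrt n\,\Delta_n(w^h,J)\le C_3M^{-1/\omega+2\varepsilon},
\]
with $C_3$ independent of $m$. Given a large $L$, take the largest $m$ with
$2C_3M^{(1+\varepsilon)/3}\le L$. Then $M\asymp L^{3/(1+\varepsilon)}$, and
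\[
\limsup_{n\to+\infty}\mathcal{E}_n(L)\le
CL^{-(3/\omega-6\varepsilon)/(1+\varepsilon)} .
\]
The exponent tends to $-\gamma$ as $\varepsilon\to0$ and $\omega\to\omega_0$.
$\square$

\subsection*{Proof of Theorem \ref{oneovern}}

\emph{Part (A).} Fix $h_0$ and $\varepsilon>0$. Repeat the argument leading to
(\ref{sub}), approximating $\phi+1$ and $\phi-1$ instead of $\phi$. For large $m$
this gives tapers $h^+$ and $h^-$ with
$\cV_{h^\pm}(d_1)\le\cV_{h_0}(d_1)+\varepsilon$, for which $\cF_{h^+}(d_1)$ and
$\cF_{h^-}(d_1)$ have opposite signs. Some convex combination $h$ of them has
$\cF_h(d_1)=0$. By convexity, $\cV_h(d_1)\le\cV_{h_0}(d_1)+\varepsilon$. Lemma
\ref{discrete} gives $\Delta_n(w^h,d_1)=O(1/n)$. By that lemma and (\ref{flat}),
$\limsup_n\ell_n(w^h,d_1)\le L$ if $\varepsilon$ and $\|h_0-1_{[0,1]}\|_2$ are small.

\medskip\noindent
\emph{Part (B).} Fix $L$, let $\ell_n(w,J)\le L$, and put $M=1+n\Delta_n(w,J)$. By
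Lemma \ref{chf}, $|S_3|+S_4\le CM/n$ for all $d\in J$. In particular
$|F_w(d)|\le CMn^{-1/2}$. By the Cauchy--Schwarz inequality,
$\|\theta\|_3^3\le S_4^{1/2}$. By Wiener's lemma, $1/\psi$ has an absolutely
convergent Fourier series. Therefore
\[
\|u(d_1)\|_3^3\le C\|b(d_1)\|_3^3\le Cn^{3/2+3d_1}(M/n)^{1/2}\le CMn^{1+3d_1}.
\]
Apply Lemma \ref{continuation}(iii) with $\Lambda^3=CM$, $R=1$ and
$\delta=(d_2-d_1)/2$. It gives $|P_1\tilde F_w|\le CM$ for $\re z\ge d_1+\delta$,
$|z|\le1$, and $|\tilde F_w|\le CMn^{-\delta}$ on $[d_1+\delta,d_2]$. By
(\ref{two}), $M\ge cn^{\eta'}$ with $\eta'=\delta\,\omega(d_1+\delta,1)$.
$\square$

\subsection*{Proof of Corollary \ref{conditional}}

Given $\varepsilon>0$, choose $L$ such that
$P_w(\ell_n(w^{(n)},J)\le L)\ge1-\varepsilon$ for large $n$. On this event
$\sqrt n\,\Delta_n(w^{(n)},J)\ge\mathcal{E}_n(L)$, and (\ref{lower}) applies.
$\square$

\subsection*{Proof of Theorem \ref{joint}}

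We write $w=w^{(n)}$. By Lemma \ref{continuation}(i), the functions
$E_w(P_1\tilde F_w)$ are holomorphic and locally uniformly bounded on
$\{\re z>d_*,\ |z|<1\}$. They all take the same nonzero value at $2/3$. By
Montel's theorem, a subsequence converges to a holomorphic function that is not
identically zero. This limit has finitely many zeros in $[d_*+\delta,1/2]$. So it
suffices to show that $E_w\tilde F_w(d)\to0$ whenever $d\in(d_*,1/2)$ satisfies
(\ref{jointrate}).

Fix such a $d$, and use Lemma \ref{continuation} with $d_2=d$. It gives
$E_wS_4=O(n^{-2/3})$. Averaging the first relation in (\ref{reverse}) over $w$ and
using (\ref{jointrate}), we get $E_wS_3=o(n^{-1/2})$. By (\ref{S3}), with
$\ell=\ell_n(w,d)$, this means that $E_w(F_w(d)\ell^{-3})\to0$. Now $\ell\ge c$,
$E_w\ell=O(1)$ and $\Var_w\ell\to0$. Hence $\ell^{-3}-(E_w\ell)^{-3}$ is bounded
and tends to zero in probability. By Lemma \ref{continuation}, $F_w(d)$ is bounded
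in $L^{4/3}(P_w)$. H\"older's inequality thus gives $E_wF_w(d)\to0$, and
$E_w\tilde F_w(d)\to0$ follows from Lemma \ref{continuation}(ii).

It remains to check the examples. The non-random case is immediate. If $w$ is
exchangeable with $E_ww_1^4=O(1)$, then $E_w\ell_n(w,0)^4=O(1)$ by
(\ref{variance}). Moreover, $E_ww=\one$, and the covariance matrix of $w$ has
operator norm $\frac n{n-1}\Var_ww_1=O(1)$. So, for $d>0$,
\[
E_w(\ell_n(w,d)-1)^2\le CE_wV_{w-\one}(d)\le Cn^{-2d}\Var X_1\to0 .
\]
The weights of \cite{CNO} are $w_i=n|m_i-1|/T$, where $T=\sum_j|m_j-1|$, and we
put $w=\one$ if $T=0$. Here $T$ is twice the number of empty cells, so
$E_wT\sim2n/e$. The bounded differences inequality gives
$P_w(T<n/2)\le e^{-cn}$ for large $n$. Therefore
$E_ww_1^4\le16E_w(m_1-1)^4+n^4e^{-cn}=O(1)$. $\square$

\end{document}
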